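# Response time analysis for fixed-priority stable periodic systems with job discarding is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study stable single-core systems of periodic tasks, with parameters written in binary, in which a late job is discarded at the next arrival of its task. We prove that deciding whether a task meets its deadlines is PSPACE-complete. This holds with deterministic execution times, rate-monotonic priorities and a synchronous activation, and even for the first job. Without discarding, the question for the first job is in NP. It is also PSPACE-hard to approximate the first idle time within any factor given in binary and, under Turing reductions, the steady-state miss rate within any fixed additive error below 1/2. With at most $10j+200$ tasks, these problems are hard for level $j$ of the counting hierarchy. With $k$ deterministic tasks, the decision problem lies in level $k$.

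## 1 Introduction

Probabilistic analyses of real-time systems accept that some deadlines are missed, so they must specify what happens to a late job. Zagalo, Abdeddaïm, Bar-Hen and Cucu-Grosjean [1] discard it when the next job of its task arrives. They consider *stable* systems, whose mean utilization is smaller than one. For these they give analytical approximations of the first idle time, of response times after a synchronous activation, and of steady-state response times.

These approximations deliberately keep the discarded work in the demand [1, Remark 1]. Removing this pessimism is a natural way to improve them. One could hope that this is affordable, because discarding leaves at most one pending job per task.

We show that, unless P = PSPACE, no polynomial-time formula can do so with a useful guarantee on all stable systems. Such a formula cannot even separate a failure probability of 0 from a failure probability of 1. The reason is that discarding applies a threshold to the free processor time, and tasks with increasing periods compose these thresholds.

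For synchronous periodic tasks with implicit deadlines and rate-monotonic priorities, our contributions are:

- a stable deterministic system of at most $5n+3$ tasks that evaluates a linear equation in normal form under $n$ counting quantifiers (Proposition 1),
- the PSPACE-completeness of deciding whether a task respects its permitted failure rate (Proposition 2),
- the PSPACE-hardness of approximating the first idle time and, under Turing reductions, the steady-state miss rate (Propositions 3 and 4),
- lower and upper bounds in the counting hierarchy for a fixed number of deterministic tasks, both at levels linear in that number (Proposition 5).

The hard systems have a utilization close to one, which is the heavy-traffic regime targeted in [1]. Their period ratios are exponentially large. Some of their higher-priority tasks miss many deadlines, although the total utilization of these tasks is arbitrarily small.

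**Table 1: Notations**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $C_i,\ T_i$ | execution time and period of $\tau_i$ | $\Psi$ | counting sentence |
| $\bar u$ | mean utilization | $q_j,\ \theta_j$ | range and threshold of quantifier $j$ |
| $p_k^{max}$ | worst-case failure probability | $N$ | gap parameter |
| $\tilde p_k$ | steady-state miss rate | $\eta$ | duration of one unit of work |
| $\mathcal I_i$ | first idle time of level $i$ | $y_j(x)$ | free units in slot $x$ after gate $j$ |

Section 2 reviews earlier results and Section 3 defines the model. Section 4 contains the construction, from which Section 5 derives the lower bounds. Open questions are discussed in Section 6.

## 2 Related work

Without discarding, the first job of a deterministic task $\tau_k$ after a synchronous activation meets its deadline if and only if

$$C_k+\sum_{i<k}\lceil t/T_i\rceil C_i\le t\quad\text{for some }t\in(0,T_k], \tag{1}$$

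see [2], [3]. This condition is in NP, and it is decidable in polynomial time for fixed $k$ by Lenstra's algorithm [4].

The closest lower bounds concern this analysis. Eisenbrand and Rothvoß [5] prove that approximating response times within a constant factor is NP-hard. Ekberg and Yi [6] prove that rate-monotonic schedulability is NP-hard. Higher complexity is known when a solution has to be chosen: some partitioning problems are $\Sigma_2^P$-complete [7], and pinwheel scheduling is PSPACE-complete [8]. Our hard systems have a single schedule, with nothing to choose.

Díaz *et al.* [9] compute response time distributions of periodic tasks with Markov chains and convolutions. Chen *et al.* bound failure probabilities when late jobs are aborted [10], and compute miss rates from explicitly given supply functions [11]. Cai *et al.* [12] estimate long-run miss rates by sampling. We know of no published lower bound beyond NP-hardness for deterministic synchronous rate-monotonic systems with discarding, nor of any for a fixed number of such tasks.

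We borrow several ideas. Encoding a Diophantine problem in the periods comes from [5]. Merging equations as the digits of one number is classical [13], as is encoding truth assignments by residues [14]. For a fixed number of tasks we rely on a construction of Nguyen and Pak [15]. The new part is the evaluation of quantifiers by discarded jobs.

## 3 Model

### 3.1 Periodic tasks with discarding

We use the periodic case of the model of [1]. Tasks $\tau_1,\dots,\tau_k$, listed by decreasing priority, are scheduled preemptively on one core. The job $\tau_{i,l}$ may execute only in its *window* $[(l-1)T_i,\,lT_i)$. If it has not received its execution time by $lT_i$, it misses its deadline and is discarded.

Execution times are independent, and those of $\tau_i$ are distributed as a positive variable $C_i$ with finite support. All values and probabilities are rationals written in binary. Deterministic execution times are a special case, as in [1, Remark 3].

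Let $p_{k,l}$ be the probability that $\tau_{k,l}$ is discarded. The *worst-case failure probability* and the *steady-state miss rate* of $\tau_k$ are

$$p_k^{max}=\sup_l p_{k,l},\qquad \tilde p_k=\lim_{m\to\infty}\frac1m\sum_{l\le m}p_{k,l}.$$

The system restarts at each common multiple of the periods. These two quantities are therefore a maximum and an average over one hyper-period. The *first idle time* $\mathcal I_i$ is the first instant at which no job of $\tau_1,\dots,\tau_i$ is pending.

**Definition 1.** A system is *stable* if $\bar u=\sum_i\mathbf E[C_i]/T_i<1$. It is *elementary* if it is stable, its execution times are deterministic, and $T_1<\dots<T_k$.

**Example 1 (Effect of discarding).** Let $(C_i,T_i)$ be $(4,8)$, $(5,12)$ and $(1,22)$, so that $\bar u\approx0.96$. The job $\tau_{2,1}$ is discarded at time 12, and $\tau_{2,2}$ completes at time 21. Hence $\tau_{3,1}$ completes at time 22 and meets its deadline. The smallest $t$ satisfying the inequality in (1) is 23.

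### 3.2 Elements of complexity

We write $[q]=\{1,\dots,q\}$, and $\exists^{\ge\theta}$ for "there exist at least $\theta$ values of".

**Definition 2.** A *counting sentence* has the form

$$\Psi=\exists^{\ge\theta_n}d_n\in[q_n]\ \cdots\ \exists^{\ge\theta_1}d_1\in[q_1]:\ \varphi(d_1,\dots,d_n),$$

where $1\le\theta_j\le q_j$ and all integers are written in binary.

The thresholds $\theta_j=1$ and $\theta_j=q_j$ give the quantifiers $\exists$ and $\forall$.

The levels of the counting hierarchy are $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{j+1}\mathrm P=\mathrm{PP}^{\mathrm C_j\mathrm P}$. The first level contains NP and coNP, and every level is contained in PSPACE. We use three known results.

**Theorem 1** ([14], [16], [17]). *Deciding quantified Boolean formulas in prenex conjunctive normal form is PSPACE-complete. For fixed $j\ge1$, deciding $\exists^{\ge\theta_j}\mathbf x_j\cdots\exists^{\ge\theta_1}\mathbf x_1:\phi$ is $\mathrm C_j\mathrm P$-complete, where the $\mathbf x_i$ are blocks of Boolean variables and $\phi$ is a Boolean formula.*

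**Theorem 2** (Ladner [18]). *The number of accepting paths of a nondeterministic polynomial-space machine that always halts can be output using polynomial work space.*

**Theorem 3** (Nguyen and Pak [15, Section 4 and formulas (5.1)–(5.4)]). *Consider an integer $\nu$ and a list of arithmetic progressions in $\{2,\dots,\nu\}$, given in binary, each with at least two terms. One can compute in polynomial time positive integers $\Lambda,r,s,g,U$ with the following property. An integer $z\in\{2,\dots,\nu\}$ lies in none of the progressions if and only if, for all integers $y_1,y_2\in[-U,U]$, there are integers $x_1,x_2\in[-U,U]$ satisfying at least one of these five systems:*

1. $y_2<g$;
2. $y_1>s$;
3. $ry_1-sy_2<0$;
4. $0<z-y_2-\Lambda x_1<\Lambda$;
5. $0\le rx_1-sx_2\le ry_1-sy_2$ *and* $0<x_2<y_2$.

## 4 Evaluating sentences with discarded jobs

In this section, we first reduce a sentence to a single equation. We then store this equation in the period of one task, and evaluate each quantifier with at most five more tasks.

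### 4.1 Normal sentences

**Definition 3.** A counting sentence is *normal* if $\varphi$ is an equation $\sum_ja_jd_j=b$ with positive integer coefficients such that:

- $a_1=q_1=1$,
- $\sum_ja_jq_j<2b$,
- no solution in $\prod_j\{0,\dots,q_j\}$ has a zero coordinate.

**Lemma 1.** *Consider a counting sentence with $n$ variables in which $\varphi$ is a conjunction of $m$ integer linear inequalities. An equivalent normal sentence with $2(n+m)+1$ variables can be computed in polynomial time.*

*Proof.* All new variables are existential and are quantified inside the old ones.

Write each inequality as $f(d)\ge1$. Replace it by $f(d)=s$ with a new variable $s\in[q]$, where $q\ge1$ is an upper bound of $f$. Then, for each of the $n+m$ variables $d\in[q]$, add a variable $d'\in[q]$ and the *guard* $d+d'=q+1$. On $\{0,\dots,q\}^2$, the guard forces $d,d'\ge1$.

List the equations as $\sum_ja_{r,j}d_j=b_r$, with the guards last. Choose an integer $W>\sum_j|a_{r,j}|q_j+2|b_r|$ for all $r$, and set

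$$a_j=\sum_rW^ra_{r,j},\qquad b=\sum_rW^rb_r.$$

A sum $\sum_rW^rz_r$ with integers $|z_r|<W$ has the sign of its last nonzero term. This has three consequences:

- On $\prod_j\{0,\dots,q_j\}$, the equation $\sum_ja_jd_j=b$ is equivalent to the whole list.
- Each $a_j$ is positive, because the last equation containing $d_j$ is its guard.
- $\sum_ja_jq_j-2b<0$, because the last guard contributes $2q-2(q+1)=-2$.

Finally, add an innermost variable $e\in[1]$ and use the equation $e+2\sum_ja_jd_j=2b+1$. Parity excludes $e=0$, and the other properties are preserved. ∎

### 4.2 Slots and supply tasks

Fix an integer $N\ge2$. A *slotted system* has three kinds of tasks, with rate-monotonic priorities:

- The *clock* has period 1.
- A *supply task* $(\gamma,c)$ has period $1/(1-\gamma)$ and *demand* $c$. The rates $\gamma$ are distinct rationals in $(0,1/2)$, so these periods lie in $(1,2)$.
- A *consumer* has a rational period of at least 2 and a demand. These periods are distinct.

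Demands are positive integers. Let $Q$ be the least common denominator of the periods, and set

$$w=\frac1{NQ},\qquad \eta=w\Big/\sum_{\text{supply}}c.$$

The clock has execution time $1-w$. A task of demand $c$ has execution time $c\eta$, which we call $c$ *units*. For an integer $x\ge1$, *slot* $x$ is the interval $[x-w,x)$.

**Lemma 2.** *A slotted system has the following properties.*

1. *The clock and the supply tasks meet all their deadlines. The only time they leave free is, in each slot $x$, a number of units equal to*
$$y_0(x)=\sum_{\text{supply}}c\,\big(\lfloor\gamma x\rfloor-\lfloor\gamma(x-1)\rfloor\big).\tag{2}$$
2. *A consumer job with window $[r,r')$ takes, up to its demand, the earliest units left by higher-priority tasks in the slots $r<x\le r'$.*
3. *The system is stable if $\sum_{\text{supply}}c\gamma>\sum_{\text{consumers}}c/T$.*

*Proof.* The clock leaves exactly the slots free. Arrivals are multiples of $1/Q$, so none falls in a slot. Each slot therefore lies in exactly one window of each task, which gives the second claim.

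A supply task releases at most one job in $[x-1,x)$, and the deadline of this job is later than $x$. Slot $x$ has room for one job of every supply task. By induction on $x$, all these jobs complete in slot $x$.

The task $(\gamma,c)$ releases $\lceil(1-\gamma)x\rceil=x-\lfloor\gamma x\rfloor$ jobs in $[0,x)$. It thus leaves its $c$ units of slot $x$ unused exactly when $\lfloor\gamma x\rfloor-\lfloor\gamma(x-1)\rfloor=1$. This proves (2).

The last claim follows from $\bar u=1-\eta\sum_{\text{supply}}c\gamma+\eta\sum_{\text{consumers}}c/T$. ∎

We say that a supply task *provides* its term of (2). By Lemma 2, the number of units left in a slot after any consumer depends only on the periods and demands, and not on $w$ or $\eta$.

### 4.3 The task set

Let $\Psi$ be a normal sentence with $n$ variables. Set $a_{n+1}=b+1$, $A=\max_{j\le n+1}a_j$, and

$$L=6(A+1)\Big(N+\sum_jq_j\Big)\prod_jq_j(q_j+1),\qquad H=L^n,\qquad \varepsilon=\frac1{2NH}.$$

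For $j=1,\dots,n$, define

$$K_j=L^j(1+\rho_1+\dots+\rho_{j-1}),\qquad \rho_j=\theta_j+2K_j.$$

We use two types of consumers, each described by an integer *span* $P\le H$.

- A *plain* consumer has period $P$. For each multiple $X\ge0$ of $P$, one of its windows contains exactly the slots $X+1,\dots,X+P$.
- An *early* consumer has period $(1-\varepsilon)P$. For each multiple $X$ of $P$ with $0<X\le NH$, one of its windows contains exactly the slots $X,\dots,X+P-1$. Indeed, $Y-1\le(1-\varepsilon)Y<Y$ whenever $0<Y\le2NH$.

For $j=1,\dots,n$, *gate* $j$ consists of the consumers of Table 2. All their spans divide $L^j$.

**Table 2: The tasks of gate $j$**

| Task | Type | Span | Demand |
|---|---|---|---|
| first (omitted if $\theta_j=1$) | early | $q_jL^{j-1}$ | $\theta_j-1$ |
| second | plain | $(q_j+1)L^{j-1}$ | $1$ |
| third | early | $L^j/3$ | $K_j$ |
| fourth | plain | $L^j/2$ | $K_j$ |

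The last consumer, $\tau_k$, has period $NH$ and demand 1. Periods increase strictly within each gate, from one gate to the next, and up to $\tau_k$. Since $q_1=\theta_1=1$, the smallest consumer period is 2.

Let $S$ be the sum of the demands of all consumers. The supply tasks are:

- the *equation task* $(\gamma_0,1)$, where $\gamma_0=\sum_{j=1}^{n+1}a_jL^{-j}$,
- the *reserve tasks* $(L^{-j},\rho_j)$, for $j=1,\dots,n$,
- the *relief task* $(\gamma_*,\,2NHS)$, where $\gamma_*=(1-1/M)/(NH)$.

Here $M$ is twice the product of the numerators of the periods of all tasks other than the relief task. The rates are distinct, since $1/L<\gamma_0<2/L$ and $\gamma_*<1/H$.

We call this slotted system $\Gamma(\Psi,N)$. The number $\Pi=MNH$ is a common multiple of its periods. For the relief task, this holds because $(1-\gamma_*)\Pi=\Pi-M+1$ is an integer.

### 4.4 Evaluating the equation

Let $\chi(x)=\lfloor\gamma_0x\rfloor-\lfloor\gamma_0(x-1)\rfloor$ be the number of units that the equation task provides to slot $x$.

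**Lemma 3.** *Let $x=\mu H-\sum_{j=1}^nd_jL^{j-1}$, with integers $1\le\mu\le N$ and $0\le d_j\le q_j$. Then $\chi(x)=1$ if and only if $\mu=1$ and $\sum_ja_jd_j=b$.*

*Proof.* For $j\le n$, let $\delta_j=\sum_{h>j}a_hL^{j-h}$, so that $0<\delta_j\le2A/L$. Modulo $L$, we have $L^j\gamma_0\equiv a_j+\delta_j$ and $L^{n+1}\gamma_0\equiv b+1$. Therefore

$$L\gamma_0x\equiv J-\delta\pmod L,\qquad\text{where}\quad J=\mu(b+1)-\sum_ja_jd_j,\quad \delta=\sum_jd_j\delta_j.$$

The choice of $L$ gives $|J|<L/12$ and $\delta+\delta_1<1/6$.

We have $\chi(x)=1$ exactly when the fractional part of $\gamma_0x$ is smaller than $\gamma_0$. As $L\gamma_0=1+\delta_1$, this means

$$0\le J-\delta<1+\delta_1.$$

This holds for $J=1$, and fails for $J<0$ and for $J\ge2$. It also fails for $J=0$, because some $d_j$ is then positive, so $\delta>0$.

If $\mu=1$, then $J=1$ is the equation $\sum_ja_jd_j=b$. If $\mu\ge2$, then $J>2$, because $\sum_ja_jd_j<2b$. ∎

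### 4.5 Evaluating the quantifiers

Let $y_j(x)$ be the number of units left in slot $x$ after gates $1,\dots,j$. Let

$$\pi_j(x)=\sum_{j<i\le n,\ L^i\mid x}\rho_i$$

be the reserve that this slot holds for later gates. The relief task provides nothing to the slots $x\le NH$, so for these slots $y_0(x)=\pi_0(x)+\chi(x)$.

**Definition 4.** Let $X\le NH$ be a positive multiple of $L^j$. We say that $X$ *has value $v$ at stage $j$* if

$$y_j(X)=\pi_j(X)+v\qquad\text{and}\qquad y_j(x)=0\ \text{ for }X-L^j<x<X.$$

At stage 0, every $X\le NH$ has value $\chi(X)$.

**Lemma 4.** *Let $1\le j\le n$, and let $X\le NH$ be a positive multiple of $L^j$. Suppose that $X-dL^{j-1}$ has value $v_d\in\{0,1\}$ at stage $j-1$ for $d=0,\dots,q_j$, and that $v_0=0$. Then, at stage $j$, $X$ has value 1 if $\sum_dv_d\ge\theta_j$, and value 0 otherwise.*

*Proof.* Write $B=L^{j-1}$, $q=q_j$, $\theta=\theta_j$, $K=K_j$ and $v=\sum_dv_d$. The function $\pi_{j-1}$ vanishes strictly between $X-L^j$ and $X$. Before the gate, we therefore know three facts:

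- The slots $X-(q+1)B<x<X$ hold $v$ units in total, all within the slots $X-qB,\dots,X-1$.
- Slot $X$ holds $\pi_j(X)+\theta+2K$ units.
- The slots $X-L^j<x<X$ hold at most $K$ units in total, since each satisfies $y_0(x)\le1+\rho_1+\dots+\rho_{j-1}$.

We apply the four tasks in priority order.

*First task.* One window consists of the slots $X-qB,\dots,X-1$, where the task leaves $\max(v-\theta+1,0)$ units. Its next window begins with slot $X$, from which it takes $\theta-1$ units. Both statements also hold when the task is omitted.

*Second task.* One window consists of the slots $X-(q+1)B+1,\dots,X$. The job finds a unit before slot $X$ if $v\ge\theta$. Otherwise it takes its unit from slot $X$. Slot $X$ now holds $\pi_j(X)+2K+\mathbf 1_{\{v\ge\theta\}}$ units.

*Third task.* The windows beginning with the slots $X-2L^j/3$ and $X-L^j/3$ each hold at most $K$ units, so both are emptied. The next job takes $K$ units from slot $X$.

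*Fourth task.* The window made of the slots $X-L^j+1,\dots,X-L^j/2$ is emptied. The next window ends with slot $X$, and its other slots were emptied by the third task. Its job therefore takes $K$ units from slot $X$.

All slots strictly between $X-L^j$ and $X$ are now empty, and slot $X$ holds $\pi_j(X)+\mathbf 1_{\{v\ge\theta\}}$ units. ∎

**Example 2 (Universal quantifier).** Let $q=\theta=2$. If $v=2$, the first and second tasks each take one input unit, and the value is 1. If $v=1$, the second task has to use slot $X$, and the value is 0. If $v=0$, the value is again 0, because the unserved job of the first task is discarded just before slot $X$. Without discarding, that job would take a further unit from the reserve.

**Proposition 1.** *Let $\Psi$ be a normal sentence with $n$ variables, and let $N\ge2$ be given in binary. The system $\Gamma(\Psi,N)$ is elementary, has at most $5n+3$ tasks, and is computable in polynomial time. Moreover:*

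1. *If $\Psi$ is true, then $\mathcal I_{k-1}<H$, the job $\tau_{k,1}$ completes by time $H$, and every job of $\tau_k$ meets its deadline.*
2. *If $\Psi$ is false, then $\mathcal I_{k-1}\ge NH$ and $\tau_{k,1}$ misses its deadline.*
3. *We have $\bar u>1-1/N$, and the tasks that miss a deadline have total utilization below $1/N$.*

*Proof.* There are one clock, $n+2$ supply tasks, at most $4n-1$ gate tasks, and $\tau_k$. Each $K_j$ has $O(n^2\log L)$ bits, so all parameters have polynomial length.

The relief task alone contributes $2NHS\gamma_*\ge S$ to $\sum c\gamma$, while the consumers satisfy $\sum c/T\le S/2$. The system is thus stable by Lemma 2. The clock never misses and has utilization $1-w\ge1-1/N$, which gives claim 3.

Consider $X=\mu H-\sum_{i>j}d_iL^{i-1}$, with $1\le\mu\le N$ and $0\le d_i\le q_i$. Let $\Psi_j$ be the formula formed by the equation and the $j$ innermost quantifiers of $\Psi$. We claim that, at stage $j$, $X$ has value 1 if $\mu=1$ and $\Psi_j(d_{j+1},\dots,d_n)$ is true, and value 0 otherwise.

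For $j=0$ this is Lemma 3. For the induction step, note that the equation has no solution with $d_j=0$, and that all thresholds are positive. Hence $\Psi_{j-1}$ is false when $d_j=0$. This gives $v_0=0$, and Lemma 4 applies.

Now take $j=n$, for which $\pi_n=0$. The slots $1,\dots,NH$ are all empty, except that slot $H$ holds one unit if $\Psi$ is true. This proves the statements on $\mathcal I_{k-1}$ and $\tau_{k,1}$.

It remains to consider the later jobs of $\tau_k$. The number of slots in the window of $\tau_{k,l}$ to which the relief task provides units is

$$\lfloor l(1-1/M)\rfloor-\lfloor(l-1)(1-1/M)\rfloor.$$

This equals 1 unless $l\equiv1\pmod M$. Such a slot initially holds at least $S$ units, and each gate task takes at most its own demand from it, so $\tau_{k,l}$ completes. If $l\equiv1\pmod M$, the job arrives at a multiple of $\Pi$ and behaves as $\tau_{k,1}$ does. ∎

Multiplying all times by a common denominator makes the parameters integers of polynomial length.

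## 5 Limits of response time analysis

### 5.1 Worst-case failure probability

**Proposition 2.** *For elementary systems, deciding whether $\tau_{k,1}$ meets its deadline is PSPACE-complete, and so is deciding whether $p_k^{max}$ is 0 or 1. For all systems of Section 3.1, comparing $p_{k,l}$, $p_k^{max}$ or $\tilde p_k$ with a given rational is in PSPACE.*

*Proof.* Take a quantified Boolean formula in prenex conjunctive normal form. Represent each variable by $d\in[2]$, and its two literals by $d-1$ and $2-d$. A clause states that the sum of its literals is at least 1, which is a linear inequality. Hardness follows from Theorem 1, Lemma 1 and Proposition 1.

For the upper bound, let $\Delta$ be a common denominator of the probabilities, and let $E$ be the number of jobs in a hyper-period. The integer $E$ has polynomial length. A nondeterministic machine simulates one hyper-period, storing the current time and one remaining execution time per task. For each job it guesses an element of $[\Delta]$, which selects the execution time. It accepts if $\tau_{k,l}$ is discarded, where $l$ is first reduced to the first hyper-period.

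This machine has $p_{k,l}\Delta^E$ accepting paths. Comparing $p_{k,l}$ with $r/s$ amounts to comparing $s\,p_{k,l}\Delta^E$ with $r\Delta^E$. Both numbers are path counts of polynomial-space machines. By Theorem 2, their bits can be recomputed on demand and compared in polynomial space. We handle $p_k^{max}$ by looping over $l$, and $\tilde p_k$ by letting both machines also guess $l$. ∎

Thus, for any fixed permitted failure rate $\alpha_k\in(0,1)$, deciding whether $p_k^{max}\le\alpha_k$ is PSPACE-hard. Unless NP = PSPACE, no exact replacement for (1) can take the form of an integer program constructed in polynomial time.

### 5.2 First idle time

**Proposition 3.** *Given an elementary system and an integer $N\ge2$ in binary, it is PSPACE-hard to compute a number between its first idle time $\mathcal I$ and $N\mathcal I$.*

*Proof.* Use the sentences of the previous proof, and remove $\tau_k$ from $\Gamma(\Psi,N)$. By Proposition 1, the computed number is smaller than $NH$ if and only if $\Psi$ is true. ∎

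### 5.3 Steady-state miss rate

In $\Gamma(\Psi,N)$, the outcome of only one job of $\tau_k$ in every $M$ depends on $\Psi$. The next result amplifies this difference.

**Proposition 4.** *For every fixed $N\ge2$, distinguishing elementary systems whose last task has miss rate 0 from those where it has miss rate $1-1/N$ is PSPACE-hard under polynomial-time Turing reductions. So is approximating this rate within any fixed additive error smaller than $1/2$.*

*Proof.* Let $F$ be the number of units that $\Gamma(\Psi,N)$ leaves free in $[0,\Pi)$. Let $F^-$ be the same number when $\tau_k$ is removed. Each of the $M$ jobs of $\tau_k$ in this interval takes one unit or none. By the proof of Proposition 1,

$$F^--F=M-1+\mathbf 1_{\{\Psi\text{ is true}\}}.$$

Both integers have an upper bound of polynomial length. By binary search, it is enough to decide whether $F\ge c$, and likewise whether $F^-\ge c$, for a given integer $c\ge1$. The two tests are built in the same way, and we describe the first.

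Add a supply task $\big(1/(N\Pi),\ N\Pi(S+c)\big)$ and a last consumer of period $\Pi$ and demand $c$. Recompute $w$ and $\eta$. The periods remain distinct, and the system is stable by Lemma 2.

No window of a consumer crosses a multiple of $\Pi$. In $N-1$ out of every $N$ consecutive windows of the new consumer, the new supply task provides nothing, so the new consumer finds exactly $F$ units. In the remaining window, it provides at least $S+c$ units to one slot, and the old consumers take at most $S$ of them.

The miss rate of the new consumer is therefore 0 if $F\ge c$, and $1-1/N$ otherwise. For the last statement, choose $N$ such that $1-1/N$ exceeds twice the error. ∎

In particular, unless BPP = PSPACE, no polynomial-time sampling method achieves such an error with high probability on all stable systems.

**Remark 1.** The Brownian approximations of [1] need a positive variance. Failure probabilities and miss rates remain hard to approximate in that case. Let $E$ be the number of jobs in a hyper-period, and halve each execution time independently with probability $\zeta/E$. The system stays stable, and by the union bound each $p_{k,l}$ changes by at most $\zeta$.

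### 5.4 Fixed number of tasks

For a fixed number of tasks, condition (1) is decidable in polynomial time. With discarding, the complexity climbs the counting hierarchy.

**Proposition 5.** *Fix $j\ge1$ and $k\ge1$.*

1. *For elementary systems with at most $10j+200$ tasks, deciding whether the last task meets its first deadline, or all its deadlines, is $\mathrm C_j\mathrm P$-hard. The same holds for the approximation problems of Propositions 3 and 4, with Turing reductions for the latter.*
2. *For deterministic systems with $k$ tasks, both decision problems are in $\mathrm C_k\mathrm P$.*

*Proof.* *Lower bound.* Take a sentence with $j$ blocks as in Theorem 1. We may assume that each threshold lies between 1 and the number of assignments of its block, since the sentence is otherwise trivial to decide. We may also assume that $\phi$ is a conjunction of clauses with at most three literals. For this, add to the innermost block one variable per subformula, constrained to equal its value. This preserves all counts.

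Assign distinct primes of polynomial magnitude to the Boolean variables. Let $P_i$ be the product of the primes of block $i$, and let $P=\prod_iP_i$. By the Chinese remainder theorem, choose $e_i\in[P]$ congruent to 1 modulo $P_i$ and to 0 modulo the other $P_h$. For $d_i\in[P_i]$, set

$$z=P+\sum_ie_id_i.$$

Then $z\equiv d_i\pmod{P_i}$ and $2\le z\le\nu$, where $\nu=(j+2)P^2$.

Call $z$ *bad* if its residue modulo one of the primes is neither 0 nor 1, or if its residues falsify a clause. The bad integers of $\{2,\dots,\nu\}$ form a union of polynomially many arithmetic progressions. Each has a step dividing $P$, and hence at least two terms.

The assignments of block $i$ correspond bijectively to the values $d_i$ whose residues are all 0 or 1. Any other value of $d_i$ makes $z$ bad, and so contributes to no count. The sentence is therefore equivalent to

$$\exists^{\ge\theta_j}d_j\in[P_j]\cdots\exists^{\ge\theta_1}d_1\in[P_1]:\ z\text{ is not bad}.$$

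Theorem 3 expresses the last condition with four more bounded variables and a disjunction of five systems, which contain nine inequalities in total. Add five existential variables $s_1,\dots,s_5\in\{0,1\}$ and the inequality $\sum_hs_h\ge1$. Replace each inequality $f\ge1$ of system $h$ by $f+V(1-s_h)\ge1$, where the integer $V$ exceeds $|f|$ on the range of the variables.

After shifting the ranges, we have a counting sentence with $j+9$ variables and a conjunction of ten inequalities. Lemma 1 gives a normal sentence with $2j+39$ variables. Proposition 1 then gives at most $10j+198$ tasks, and the proof of Proposition 4 adds two.

*Upper bound.* Scale all parameters to integers. Let $F_i(t)$ be the time in $[0,t)$ not used by $\tau_1,\dots,\tau_i$. Then $F_0(t)=t$ and

$$F_i(t)=\sum_{0\le l<t/T_i}\max\Big(0,\ F_{i-1}\big(\min(t,(l+1)T_i)\big)-F_{i-1}(lT_i)-C_i\Big).$$

Suppose that $F_{i-1}$ is computable in polynomial time with a $\mathrm C_{i-1}\mathrm P$ oracle. Then $F_i$ is a #P function relative to this oracle, so it is computable in polynomial time with a $\mathrm C_i\mathrm P$ oracle.

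The job $\tau_{k,l}$ meets its deadline if and only if $F_{k-1}(lT_k)-F_{k-1}((l-1)T_k)\ge C_k$. Checking this for $l=1$, or for all $l$ in a hyper-period, is in $\mathrm{coNP}^{\mathrm C_{k-1}\mathrm P}\subseteq\mathrm C_k\mathrm P$. ∎

Consequently, the PSPACE-hardness in Proposition 2 requires an unbounded number of deterministic tasks, unless the counting hierarchy equals PSPACE.

## 6 Future work

### 6.1 Extension to rare deadline misses

Our gates rely on frequent discarding. In contrast, whether *all* tasks of an elementary system meet *all* deadlines does not depend on the discarding policy, and remains in NP. We do not know the complexity when every higher-priority task is promised to have a small miss rate. We also leave open the problem in which the priority order may be chosen.

### 6.2 Extension to restricted parameters

The first job of a deterministic system can be simulated in time polynomial in the input length and in $T_k/T_1$. Large period ratios are therefore essential to our results. The reduction also uses a utilization very close to one, and it is not designed to withstand an increase of the processor speed. Approximations with resource augmentation, or with a utilization bounded away from one, are not excluded. We have not optimized the constants of Proposition 5.

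## 7 Conclusion

We have shown that a stable rate-monotonic system on one core can evaluate quantified formulas once late jobs are discarded. This limits how far the analytical approximations of [1] can be sharpened. Unless P = PSPACE, no polynomial-time analysis can, for all stable periodic systems, approximate the first idle time within a constant factor, or a failure probability or miss rate within a fixed additive error below 1/2. Unless P = PP, the same holds for systems of at most 210 tasks. Accuracy guarantees for such analyses therefore require assumptions beyond stability.
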